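\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cproblem}[3]%
{\begin{trivlist}\item[]
  \textbf{Problem:} #1\\ \textit{Input:} #2\\ \textit{Question:} #3
 \end{trivlist}}

\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\ep}{\textup{\textsc{ExPos}}}
\newcommand{\tneq}{\textup{\textsc{TermNeq}}}
\newcommand{\cneq}{\textup{\textsc{CircNeq}}}
\newcommand{\avoid}{\textup{\textsc{Avoid}}}
\newcommand{\accept}{\textup{\textsc{Accept}}}
\newcommand{\amp}{\textup{\textsc{Amplify}}}
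\newcommand{\op}[1]{\mathsf{#1}}

\title{\bfseries Every NP Search Problem with Few Solutions Is\\
  Equivalent to Identity Checking in a Finite Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  For every NP search problem with at most polynomially many solutions
  per instance, we construct a finite algebra whose identity checking
  problem is polynomial-time Turing equivalent to listing the
  solutions. In particular, there is a finite algebra in which
  checking identities is equivalent to factoring integers. This follows
  from a representation theorem under many-one reductions, for the
  problem of avoiding a polynomial-time computable family of
  hyperplanes over $\F_5$ inside a given affine subspace. These
  equivalences are unconditional, and hold both for terms and for
  circuits with constants. They transfer, under Turing reductions, to
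  existential positive sentences over locally refutable structures with
  function symbols.

  \medskip\noindent
  Key words: Computational Complexity, Identity Checking, Finite
  Algebras, Existential Positive First-Order Logic
\end{abstract}

\section{Introduction}

Let $\A$ be a finite algebra, that is, a finite set with finitely many
operations. \emph{Identity checking} for $\A$ is the problem of
deciding whether two terms define the same operation on $\A$. We work
with its complement, which lies in NP.

\cproblem{$\tneq(\A)$}{Two terms $t,t'$ in the signature of $\A$.}%
{Is $t\neq t'$ satisfiable in $\A$?}

\noindent
In the problem $\cneq(\A)$ the input consists of two \emph{circuits}:
subterms may be shared, and elements of $\A$ may be used as constants.

These problems arise from a question left by Bodirsky, Hermann and
Richoux~\cite{BHR}. Let $\ep(\Gamma)$ be the problem of evaluating
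equality-free existential positive sentences in a fixed structure
$\Gamma$. The structure is \emph{locally refutable} if the truth of
such a sentence depends only on which of its atoms are individually
satisfiable. For finite relational signatures it is shown in~\cite{BHR}
that $\ep(\Gamma)$ is in logarithmic space if $\Gamma$ is locally
refutable, and NP-hard otherwise. The first half fails in the presence
of function symbols. The counterexample in~\cite{BHR} is the countable
power of the two-element Boolean algebra with the relation $\neq$.
The same construction gives a locally refutable structure for every
finite algebra $\A$, and its existential positive problem is Turing
equivalent to $\tneq(\A)$ (Proposition~\ref{prop:power}). To understand
the locally refutable case, one therefore has to know which
complexities identity checking can have.

Much of the work on identity checking has aimed at a dichotomy between
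P and coNP-complete. Such a dichotomy holds for finite
rings~\cite{BL}. There are hardness results for non-solvable
groups~\cite{HLMS} and for semigroups~\cite{AVG}, and a partial
classification for circuits in congruence modular varieties~\cite{IK}.
The closest earlier result that we know is due to Idziak, Kawa{\l}ek and
Krzaczkowski~\cite{IKK}. They give nilpotent algebras for which circuit
equivalence is not in P under the Exponential Time Hypothesis, and is
solvable in quasi-polynomial time under a conjectured lower bound for
modular circuits. Every problem is Turing equivalent to the constraint
satisfaction problem of some \emph{infinite} structure~\cite{BG}.
Finite structures give only problems in P and NP-complete
problems~\cite{Bulatov,Zhuk}, and hence so do \emph{systems} of
equations over a finite algebra.

In this paper we show that the complexity of identity checking can be
prescribed, up to polynomial-time reductions in both directions, within
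a large class of problems. The class includes integer factoring and the
inversion of any injective polynomial-time function that shrinks its
inputs at most polynomially. It also includes complete problems for the
classes of limited nondeterminism. Thus a determination of all finite
algebras with polynomial-time identity checking would in particular
settle the complexity of factoring. Some restriction on the prescribed
problem is needed, under a standard assumption
(Proposition~\ref{prop:limit}).

The main difficulty is that identities survive the identification of
variables. A term may carry a certificate that it encodes a legitimate
instance, but a finite algebra can check the certificate only by using
the variables as pointers, and an adversary can collapse the pointers.
We design certificates of polynomial size that behave well under every
such collapse. Either enough freedom remains to check the whole
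certificate, or so little remains that exhaustive search takes
polynomial time.

Three ingredients come from earlier work. Describing the errors in a
computation, and using short yardsticks to build longer ones, go back
to Meyer and Stockmeyer (see~\cite{Stockmeyer}). The first family of
maps in Lemma~\ref{lem:condense} is the rank condenser of Gabizon and
Raz~\cite{GR}. Comparing terms through polynomials over an idempotent
semiring, as in Lemma~\ref{lem:accept}, is familiar from identities of
triangular matrices~\cite{DJK}.

\section{Main Result}

We write $\leq_m$ and $\leq_T$ for polynomial-time many-one and Turing
reducibility. Throughout, $\F$ is the field with five elements, and
$[\varphi]\in\{0,1\}$ is the truth value of a condition $\varphi$.

\begin{definition}
  An \emph{arrangement family} is a polynomial-time computable map $H$
  that assigns to each word $w$ a number $n\geq1$, in unary, and a list
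  $\lambda_1,\dots,\lambda_s$ of linear forms on $\F^n$.
\end{definition}

\cproblem{$\avoid(H)$}%
{A word $w$, and a system of linear equations over $\F$, not
  necessarily homogeneous, in the $n$ variables of $H(w)$.}%
{Does the system have a solution at which none of
  $\lambda_1,\dots,\lambda_s$ vanishes?}

\noindent
We call $H$ \emph{non-trivial} if $\avoid(H)$ has a positive instance.

\begin{theorem}\label{thm:main}
  For every non-trivial arrangement family $H$ there is a finite
  algebra $\A$ such that
  \[
    \avoid(H)\;\leq_m\;\tneq(\A)\;\leq_m\;\cneq(\A)\;\leq_m\;\avoid(H).
  \]
\end{theorem}

An \emph{NP search problem} is a polynomial-time decidable set of pairs
$(w,u)$ in which $|u|$ is polynomially bounded in $|w|$. Such a word $u$
is a \emph{solution} for $w$. The problem has \emph{few solutions} if
their number is polynomially bounded in $|w|$.

\begin{theorem}\label{thm:few}
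  For every NP search problem with few solutions there is a finite
  algebra $\A$ such that $\tneq(\A)$ and $\cneq(\A)$ are
  polynomial-time Turing equivalent to listing all solutions for a
  given word. In particular, there is a finite algebra for which both
  problems are polynomial-time Turing equivalent to integer factoring.
\end{theorem}

For the last algebra, identity checking lies in
$\mathrm{NP}\cap\mathrm{coNP}$ and, by Shor's algorithm~\cite{Shor}, in
BQP. It lies in P if and only if integers can be factored in polynomial
time. We prove Theorem~\ref{thm:main} in Section~\ref{sect:proof} and
derive Theorem~\ref{thm:few} in Section~\ref{sect:cons}.

\section{Proof}\label{sect:proof}

We first construct algebras in which comparing two circuits reduces to
testing one circuit for acceptance. We then describe the computation
that serves as a certificate, encode it by a term, and give the
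reductions.

\subsection{Algebras defined by rules}\label{sect:rules}

Let $\sigma$ be a finite signature in which every symbol has a
\emph{sort}, and every argument place is either a \emph{data place} or
a \emph{tree place} of a prescribed sort. Let $\At$ be a finite set of
\emph{atoms}, and let $\Delta$ be a set of non-empty subsets of $\At$,
called \emph{data}. A \emph{closed term} has data at its data places and
closed terms of the prescribed sorts at its tree places.

Let $Q$ be a finite linearly ordered set of \emph{states}. A
\emph{rule} has the form $q\leftarrow f(B_1,\dots,B_k)$, where $q\in Q$,
$f\in\sigma$, $B_i\subseteq\At$ at data places, and $B_i\subseteq Q$ at
tree places. Given a set of rules, put
\[
  f^*(S_1,\dots,S_k)=\{q : \text{some rule } q\leftarrow
  f(B_1,\dots,B_k) \text{ has } B_i\subseteq S_i \text{ for all } i\}.
\]
Every closed term then evaluates to a set of states. Let $G_s$ be the
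set of values of closed terms of sort $s$.

A rule for $q$ is \emph{descending} if all states on its right side are
smaller than $q$. It is a \emph{loop} if $B_i=\{q\}$ at one tree place
and $B_j=\emptyset$ at all other tree places. The set of rules is
\emph{simple} if every rule is descending or a loop, and every state $q$
is of one of two kinds:
\begin{compactitem}[-]
\item a \emph{search state}: no loop for $q$ mentions an atom;
\item a \emph{scan state}: there is at most one loop for $q$ for each
  symbol $f$.
\end{compactitem}

Fix a simple set of rules, a sort $\op{doc}$, and a set
$\mathcal S\subseteq 2^Q$. The algebra $\A$ has the universe
\[
  2^{\At}\times 2^Q\times(\text{sorts}\cup\{\bot\})\times\{0,1\},
\]
and we write $a_1,\dots,a_4$ for the components of an element $a$. We
say that $a$ \emph{fits} a data place if $a_1\in\Delta$, and that it
fits a tree place of sort $s$ if $a_3=s$ and $a_2\in G_s$. A symbol
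$f\in\sigma$ acts by
\[
  f(a^1,\dots,a^k)=(\emptyset,\ f^*(S_1,\dots,S_k),\ s,\ 0).
\]
Here $S_i=a^i_1$ at data places and $S_i=a^i_2$ at tree places, and $s$
is the sort of $f$ if all arguments fit, and $\bot$ otherwise. An
element $a$ is \emph{accepting} if $a_3=\op{doc}$ and
$a_2\in\mathcal S$. There is one further operation,
\[
  \op{acc}(a)=(a_1,a_2,a_3,[a\text{ is accepting}]).
\]

A \emph{$\sigma$-circuit} is a circuit without $\op{acc}$. It is
\emph{well-sorted} if operation gates feed only into tree places of
their own sort. If all arguments of $f$ fit, then the result fits every
tree place of the sort of $f$. By induction we obtain:
\begin{itemize}
\item[$(*)$] If the output gate of a $\sigma$-circuit is an operation,
  then its third component differs from $\bot$ exactly when the circuit
  is well-sorted and every variable and constant fits all places at
  which it occurs.
\end{itemize}

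An \emph{elementary condition} has the form $\alpha\in x_1$ or
$q\in x_2$, where $x$ is a variable, $\alpha\in\At$ and $q\in Q$. As the
variables range over $\A$, these conditions take their truth values
independently. A \emph{monomial} is a conjunction of elementary
conditions.

\begin{lemma}\label{lem:dnf}
  Given a $\sigma$-circuit $t$ and a state $q$, one can compute in
  polynomial time a disjunction of monomials that is equivalent to
  $q\in t_2$.
\end{lemma}
\begin{proof}
  We use induction on $q$, for all gates at once. A derivation of $q$
  at a gate follows loops for $q$ down to some gate $g$. This gate is a
  variable, a constant, or a gate at which a descending rule is applied.
  If $q$ is a search state, no condition is imposed along the way, and
  it only matters whether $g$ can be reached. If $q$ is a scan state,
  the path to $g$ is unique, and it imposes one monomial, possibly
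  false. A descending rule contributes a conjunction of boundedly many
  conditions on atoms and on smaller states. Multiplying out and taking
  the disjunction over all $g$ gives polynomially many monomials. The
  depth of the induction is the constant $|Q|$.
\end{proof}

Let $\accept$ be the problem of deciding whether a given
$\sigma$-circuit takes an accepting value under some assignment.

\begin{lemma}\label{lem:accept}
  A polynomial-time algorithm either solves a given instance of
  $\cneq(\A)$ or turns it into an equivalent instance of $\accept$.
  Conversely, a $\sigma$-term $t$ that is not a variable is a positive
  instance of $\accept$ if and only if $\op{acc}(t)\neq t$ is
  satisfiable.
\end{lemma}
\begin{proof}
  The second statement holds because $t_4=0$. For the first, we test
  whether the two circuits agree in their first three components under
  all assignments. Gates $\op{acc}$ can be deleted for this purpose.
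  The first component is constant or is that of a variable. For the
  second we use Lemma~\ref{lem:dnf}: two monotone disjunctive normal
  forms are equivalent if and only if they have the same minimal
  monomials. For the third, the assignments that yield a given sort
  form a Cartesian product of subsets of $\A$, computable by $(*)$, and
  such products are easy to compare.

  Suppose that these components agree. Only a circuit that is a variable
  depends on the fourth component of any variable. So if one circuit is
  a variable, the two are equivalent exactly when the other is the same
  variable. If one is a constant, both define constant functions, and
  one evaluation decides. If both output gates are $\op{acc}$, or both
  belong to $\sigma$, the circuits are equivalent. In the remaining
  case they differ exactly on those assignments that make them
  accepting.
\end{proof}

\subsection{A machine that builds its own memory}

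We use nondeterministic one-tape Turing machines whose cells also hold
functions. Let $\Omega$ be a set. A \emph{value} is a function
$\Omega\to\F$, and certain values are designated as \emph{inputs}. A
\emph{configuration} consists of a control state, a value called the
\emph{accumulator}, a finite tape, and a head position. Every cell has a
symbol and a \emph{colour}, both from finite sets, and two values, its
\emph{register} and its \emph{tag}. Colours and tags never change. The
initial tape has a fixed number of blank cells of distinct colours, with
register $0$ and tag $1$, and the head on the first cell. The initial
accumulator is a given \emph{start value} $z$.

Each instruction belongs to one control state. An instruction with
successors also prescribes their control states. It may require a
particular symbol and colour in the scanned cell, and may require that
this cell is, or is not, the first or the last. The types are as
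follows.
\begin{compactitem}[-]
\item \emph{Move:} rewrite the scanned symbol and move the head by at
  most one cell, staying on the tape.
\item \emph{Compute:} apply a fixed map $\F^2\to\F^2$ pointwise to the
  accumulator and the scanned register.
\item \emph{Load:} put an arbitrary input into the accumulator.
\item \emph{Assert:} change only the control state. This is applicable
  only if the accumulator is identically $0$.
\item \emph{Grow:} append a blank cell of a prescribed colour, with
  register $0$ and with the accumulator as its tag.
\item \emph{Fork:} produce two successors, changing only the control
  state.
\item \emph{Stop} and \emph{output:} halt. In the second case the
  \emph{output values} are the registers of the cells with symbol $\#$.
\end{compactitem}

A \emph{run} is a finite tree of configurations whose root is initial,
in which every node carries an applicable instruction and has the
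resulting configurations as its children. Now fix $V\subseteq\Omega$. A
node is \emph{live} if no tag of this node or of an ancestor vanishes
identically on $V$. A \emph{weak run} is a finite tree whose root is
initial, in which the requirement on instructions and children is
imposed only at live nodes. Tags will later serve as addresses, and weak
runs are what an algebra is able to enforce.

A \emph{decision list} on $\F^n$ consists of a default $a_0\in\F$ and a
sequence of triples $(\ell_i,a_i,h_i)$, where $\ell_i$ is a linear form,
$a_i\in\F$ and $h_i\colon\F\to\F$. Its value at $\xi$ is
$h_i(\ell_i(\xi))$ for the first $i$ with $\ell_i(\xi)\neq a_i$, and
$a_0$ if there is no such $i$.

\begin{proposition}\label{prop:machine}
  For every arrangement family $H$ there are a machine $\Pi$ and a
  constant $N_0$ with the following properties.
  \begin{compactenum}[\upshape(a)]
  \item Let $H(w)=(n;\lambda_1,\dots,\lambda_s)$ and $\Omega=\F^n$. Let
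    the inputs be the linear forms, and let $z=[\xi=0]$. From $w$ one
    can construct in polynomial time a run of $\Pi$, with all values
    given by decision lists, such that in each configuration the tags
    of any one colour have pairwise disjoint supports, and every output
    node has the output values $\lambda_1,\dots,\lambda_s$.
  \item Let $V\subseteq\Omega$ be a finite vector space over $\F$ on
    which all inputs are linear, and let $z$ vanish on
    $V\setminus\{0\}$. If a weak run of $\Pi$ has $N$ distinct live
    configurations and $|V|>\max(N_0,N)$, then it has a live output
    node. At every live output node, the tape displays a word $w$ and
    $n$ marked cells whose registers are inputs $\xi_1,\dots,\xi_n$.
    The output values are the $\lambda_j(\xi_1,\dots,\xi_n)$, where
    $H(w)=(n;\lambda_1,\dots,\lambda_s)$.
  \end{compactenum}
\end{proposition}

The machine uses two families of linear maps.

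\begin{lemma}\label{lem:condense}
  For $k\geq6$ there are an indexed family $\mathcal C_k$ of at most
  $k^6$ linear maps $\F^{k^3}\to\F^{k^2}$, and an indexed family
  $\mathcal D_k$ of between $5^k$ and $100^k$ linear maps
  $\F^{k^3}\to\F^k$, with the following property. For every subspace
  $S\subseteq\F^{k^3}$ of dimension at most $k$, some member of
  $\mathcal C_k$ and some member of $\mathcal D_k$ are injective on
  $S$. Each map is computable from $k$ and its index in space
  $k^{O(1)}$ and time $2^{O(k)}$.
\end{lemma}
\begin{proof}
  Identify $\F^{k^3}$ with the polynomials $p(T)$ of degree less than
  $k^3$. Take the field of order $5^e$, where $k^5\leq5^e<5k^5$. Then
  $e\leq k$. For $\alpha$ in this field, let
  $C_\alpha(p)=(p(\alpha),p(\alpha^2),\dots,p(\alpha^k))$, written in
  coordinates over $\F$ and padded with zeros. Choose a basis
  $p_1,\dots,p_d$ of $S$ with degrees $\delta_1<\dots<\delta_d$. The sum
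  $\sum_j j\delta_{\pi(j)}$ is maximal only for the identity permutation
  $\pi$. Hence $\det(p_i(T^j))_{i,j\leq d}$ is a non-zero polynomial of
  degree $\sum_j j\delta_j<k^5$. If $\alpha$ is not one of its roots,
  then $C_\alpha$ is injective on $S$.

  The non-zero members of $S$ have fewer than $5^kk^3\leq5^{2k}$ roots
  altogether. So for some $\beta$ in the field of order $5^{2k}$, the
  map $p\mapsto p(\beta)\in\F^{2k}$ is injective on $S$. It remains
  injective after projection to a suitable set $I$ of $k$ coordinates.
  Index $\mathcal D_k$ by all pairs $(\beta,I)$. Both fields can be
  constructed by exhaustive search within the stated bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:machine}]
  We describe $\Pi$ and then verify (b) and (a). For $0/1$-valued $u$
  and $v$, to \emph{assert $u\leq v$} means to compute $u(1-v)$ and
  apply an assertion. A \emph{refinement} of $u$ is obtained by
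  repeating the following any number of times: load an input $\ell$ and
  multiply by $[\ell=0]$.

  \medskip\noindent\emph{Phase 1.}
  This phase works in the initial cells. Compute a refinement $o$ of
  the constant $1$, and assert $o\leq[z\neq0]$. The value $o$ is kept
  for later use. Put $(u,v):=(1,o)$, and choose among the following
  actions until an exit is taken.
  \begin{compactitem}[-]
  \item \emph{Split.} Compute a refinement $u'$ of $u$, assert
    $v\leq u'$, and fork into four branches. Two of them continue with
    the pair $(u,u')$, and one of these two first grows a cell with tag
    $u'-v$. The other two continue with $(u',v)$, and one of these first
    grows a cell with tag $u-u'$.
  \item \emph{Small exit.} Load $\ell$ and assert
    $u\cdot[\ell=0]\leq v$.
  \item \emph{Large exit.} Do nothing.
  \end{compactitem}
  All cells grown in this phase have one new colour. Let $r$ be their
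  number. If $r$ is less than a constant $r_0$, fixed below, the machine
  stops after a small exit and has no applicable instruction after a
  large exit. Otherwise it enters Phase~2.

  \medskip\noindent\emph{Phase 2.}
  The procedure $\amp(k)$ puts $b:=1-o$ and then does the following.
  \begin{compactenum}[(1)]
  \item Set a vector $y$ of $k^3$ values to $0$. Repeat one or more
    times: load a \emph{block} $g$ of $k^3$ inputs, and put
    $y:=y+[y=0]\,g$. At each point of $\Omega$, the vector $y$ now
    equals the first non-zero block, if there is one.
  \item Assert $b\leq[y\neq0]$.
  \item If more than one block was loaded in (1), fork over all
    $C\in\mathcal C_k$, put $b:=[Cy\neq0]$, and return to~(1).
  \item Otherwise fork over all $D\in\mathcal D_k$, writing the index of
    $D$ on the tape. For each $a\in\F^k$ grow a cell with tag $[Dy=a]$,
    using a colour reserved for this call.
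  \end{compactenum}
  Sums and conjunctions are evaluated one term at a time. There is an
  integer $c\geq1$ such that, for $k\geq6$, the procedure needs at most
  $k^c$ cells of working space besides the initial ones. The machine
  calls it three times, with
  \[
    k_1=\lfloor r^{1/c}\rfloor,\qquad k_2=cr,\qquad k_3=2^r .
  \]
  Choose $r_0$ so that for $r\geq r_0$ all three numbers are at least
  $6$ and $k_2^c\leq5^{k_1}$. We also have $k_1^c\leq r$ and
  $k_3^c\leq5^{k_2}$. Hence each call fits into the cells grown before
  it. After the third call the machine stops if the exit was small, and
  enters Phase~3 if it was large.

  \medskip\noindent\emph{Phase 3.}
  Guess $w$ and compute $H(w)$. Load $n$ inputs $\xi_1,\dots,\xi_n$ into
  marked cells, compute the values $\lambda_j(\xi_1,\dots,\xi_n)$ in
  cells with symbol $\#$, and output. This requires at most $p(|w|)$
  cells, for a polynomial $p$. If the tape is too short, no instruction
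  is applicable.

  \medskip\noindent\emph{Verification of (b).}
  The statement about live output nodes is immediate from Phase~3. Put
  $N_0=5^{2^{r_0}}$ and $m=\dim V$, and assume $5^m>\max(N_0,N)$. We
  follow a path of live nodes. The tree is finite and every live node
  has an applicable instruction, so the path cannot get stuck or remain
  in a loop forever. In this part all values are restricted to $V$.

  A refinement of the indicator of a subspace is again such an
  indicator. By the first assertion, $o$ is the indicator of $\{0\}$.
  Throughout Phase~1, $u$ and $v$ are indicators of nested subspaces.
  Let $d$ be the difference of their dimensions. We maintain
  $m\leq2^rd$, which holds initially. A split writes $d$ as a sum of two
  non-negative differences. We keep the larger one, and take the growing
  branch exactly when the smaller one is positive. This preserves the
  inequality, and the new tag, if any, is non-zero somewhere. A small
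  exit implies $d\leq1$, and so $m\leq2^r$. Since $m>2^{r_0}$, the path
  enters Phase~2.

  Suppose that it reaches a call $\amp(k)$. No cell is grown before
  step~(4), so any continuation reaches (4) at a live node. The fork
  there yields at least $5^k$ distinct live configurations. Hence
  $5^k\leq N<5^m$, and we may fix a $k$-dimensional subspace
  $S\subseteq V$. We now choose the continuation so that $b=1$ on
  $S\setminus\{0\}$, as is the case initially.

  By (2), $y$ vanishes nowhere on $S\setminus\{0\}$. Let
  $g^1,\dots,g^t$ be the blocks loaded in (1), viewed as linear maps,
  and put $S_j=S\cap\ker g^1\cap\dots\cap\ker g^j$, with $S_0=S$. Then
  \[
    y(S)\subseteq\sum_{j=1}^t g^j(S_{j-1}),
    \qquad
    \sum_{j=1}^t\dim g^j(S_{j-1})
    =\sum_{j=1}^t(\dim S_{j-1}-\dim S_j)\leq k .
  \]
  If $t>1$, choose $C\in\mathcal C_k$ that is injective on this sum of
  subspaces. The new $b$ is again $1$ on $S\setminus\{0\}$. If $t=1$,
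  then $y$ is linear and injective on $S$. Choose $D\in\mathcal D_k$
  that is injective on $y(S)$. Then $Dy$ maps $S$ onto $\F^k$, so every
  new tag is non-zero somewhere, and the path stays live.

  The path thus completes all three calls, and $m>k_3=2^r$. So the exit
  was large, and the path ends in a live output node.

  \medskip\noindent\emph{Verification of (a).}
  Let $r^*\geq r_0$ be least with $5^{2^{r^*}}\geq p(|w|)$. Then
  $2^{r^*}=O(\log(|w|+2))$. We write $\xi_1,\dots,\xi_n$ for the
  coordinate forms. In Phase~1 take $o=z$, and keep
  \[
    u=[\xi_1=\dots=\xi_i=0],\qquad v=[\xi_1=\dots=\xi_j=0],
  \]
  starting with $i=0$ and $j=n$. Take the large exit as soon as
  $r=r^*$. Otherwise split the interval $(i,j]$ in the middle if
  $j-i\geq2$, and take the small exit with $\ell=\xi_j$ if $j-i=1$.
  This gives at most $4n^2$ branches. The support of a tag grown here
  consists of the vectors whose first non-zero coordinate lies in the
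  discarded half. Along a branch, these supports are disjoint.

  In $\amp(k)$, the first pass through (1) loads $\xi_1,\dots,\xi_n$,
  padded with zero forms to full blocks. If a pass loads
  $g^1,\dots,g^t$ and is followed by the choice of $C$, the next pass
  loads the forms $Cg^1,\dots,Cg^t$, padded to $\lceil t/k\rceil$
  blocks. The assertion (2) holds, because $Cy\neq0$ implies
  $Cg^j\neq0$ for some $j$. Step (3) is executed at most
  $\lceil\log_k n\rceil$ times on a branch. So a call creates at most
  $(kn)^6\,100^k$ branches. The tags grown in (4) have disjoint
  supports. In Phase~3 guess $w$ and load the coordinate forms; there is
  enough space by the choice of $r^*$. All $k_i$ are
  $O(\log(|w|+2))$. Hence the run has polynomially many nodes and tapes
  of polynomial length.

  It remains to write the values as decision lists. Lists are closed
  under composition with maps $\F\to\F$. Apart from such compositions,
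  the values that occur are of the following kinds. Here $y$ is the
  first non-zero block among those loaded so far in a pass.
  \begin{compactitem}[-]
  \item Linear forms, indicators of affine subspaces, and differences of
    indicators of nested subspaces. These have obvious lists.
  \item $[y=0]\,g_i$, for a new block $g$. Test all forms of the earlier
    blocks against $0$, with result $0$. Then return the value of $g_i$.
  \item $\mu(y)$, for a linear form $\mu$. For each block $g$ in turn,
    first test $\mu(g)$ against $0$, returning its value, and then the
    forms of $g$, with result $0$. The default is $0$.
  \item $[My=0]$, for a linear map $M$. For each block $g$ in turn,
    first test the forms of $Mg$ against $0$, with result $0$, and then
    the forms of $g$, with result $1$. The default is $1$.
  \end{compactitem}
  All these lists can be written down in polynomial time.
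\end{proof}

\subsection{Encoding runs by terms}

We now specify the signature and the rules of Section~\ref{sect:rules}
for the machine $\Pi$. A datum has four \emph{coordinates}:
$P,X,Z\in\F$ and $Y\in\{0,1\}$. It is identified with the set of the
four atoms that state their values. A datum is \emph{normal} if $P=X=0$
and $Y=[Z=0]$. The coordinate $Z$ will hold a solution, $P$ will point
to cells, $X$ will hold a point at which values are compared, and $Y$
will be used to compare two lists.

The symbols are as follows. The letters $x,x',x''$ denote data places,
and $T,K,R,E,L$ denote tree places of the sorts so named.
\begin{center}
\begin{tabular}{ll}
  tests $T$ & $\op{out}_a$,\quad $\op{if}_{a,h}(x,T)$\\
  tapes $K$ & $\op{end}$,\quad $\op{cell}_\gamma(x,T,T',K)$\\
  runs $R$ & $\op{step}_\iota(x,T,K,R_1,\dots,R_d)$\\
  systems $E$ & $\op{nil}$,\quad $\op{eq}_{a,a',a''}(x,x',x'',E)$\\
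  lists $L$ & $\op{nil}'$,\quad $\op{item}(x,L)$\\
  $\op{doc}$ & $\op{top}(E,L,R)$
\end{tabular}
\end{center}
Here $a,a',a''\in\F$ and $h\colon\F\to\F$. A test is read as a decision
list. It can be evaluated \emph{at $P$, at $X$ or at $Z$}, by using that
coordinate of its data. The label $\gamma$ gives a symbol, a colour and
a head mark, and $T,T'$ are the tag and the register. The label $\iota$
is an instruction with $d\leq2$ successors, and so it determines the
control state. The test of a step is the accumulator. Its datum is the
loaded input if $\iota$ is a load.

Call a cell together with the next two cells, as far as they exist, a
\emph{window}. Let $\kappa$ be a configuration. As in Cook's theorem,
the statement that $\iota$ is applicable to $\kappa$ and has $\kappa'$
as its first (or second) successor is a conjunction of local
conditions. There is a \emph{start condition} on the first windows of
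the two tapes. There is also a \emph{window condition}, independent of
$i$, that must hold for the two $i$-th windows whenever $\kappa$ has an
$i$-th cell. Both must hold at every point of $\Omega$. They refer only
to the labels of the two steps, to the existence and labels of the cells
in the windows, and to the values at that point of the loaded input, the
accumulators, and the tags and registers in the windows. The start
condition says in particular that $\kappa'$ has a first cell, with the
same colour and tag as in $\kappa$. The window condition at $i$ says the
same about cell $i+1$, if $\kappa$ has one.

We define three properties of a closed term $\op{top}(E,L,R)$. It has
the property $\op{bad}$ if some $\op{eq}_{a,a',a''}(x,x',x'',\cdot)$
violates $x''=ax+a'x'$ at $P$ or at $X$, or violates
$x''=ax+a'x'+a''$ at $Z$. It has the property $\op{miss}$ if some datum
in it is not normal, or some item of $L$ has $Z=0$. It has the property
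$\op{flaw}$ if one of the following holds.
\begin{itemize}
\item[(F1)] The root of $R$ differs from the initial configuration in
  its control state, its number of cells, a cell label, or the value of
  a tag or register at $X$ or $Z$. Or its accumulator is non-zero at $X$
  although some datum in the whole term has $X\neq0$.
\item[(F2)] For some step and one of its children, the start condition
  fails at $X$ or $Z$. Or each of the two tapes has a cell whose tag is
  non-zero at $P$, these two cells have the same colour, and the windows
  beginning with them violate the window condition at $X$ or $Z$.
\item[(F3)] In some output step, the register of a $\#$-cell differs at
  $Z$ from the datum of that cell. Or, for some output step, one of the
  two collections ``items of $L$'' and ``data of its $\#$-cells'' has a
  member with $Y=1$, while all members of the other have $Y=0$.
\end{itemize}

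Each property is expressed by a state of a simple set of rules. The
phrases ``some step'', ``some cell'', ``some datum'' and so on are
implemented by search states. The statement that a test has value $a'$
at $J\in\{P,X,Z\}$ is a scan state $q$. Its loops are
$q\leftarrow\op{if}_{a,h}(\{J=a\},\{q\})$, and its descending rules are
$q\leftarrow\op{out}_{a'}$ and
$q\leftarrow\op{if}_{a,h}(\{J=a''\},\emptyset)$ for $a''\neq a$ with
$h(a'')=a'$. The statements ``all members have $Y=0$'' are scan states
as well. Everything else is a finite disjunction of patterns of bounded
depth, and is expressed by descending rules. We use disjoint sets of
states for the three properties, and these direct implementations.
Finally, put
\[
  \mathcal S=\{S\subseteq Q:\ \op{bad}\notin S,\text{ and }
  \op{flaw}\in S\text{ or }\op{miss}\notin S\}.
\]
This completes the definition of $\A$.

\subsection{The reductions}

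\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The middle reduction is trivial.

  \medskip\noindent\emph{From $\avoid(H)$ to $\tneq(\A)$.}
  Given $w$ and a linear system, construct the run of
  Proposition~\ref{prop:machine}(a). Collect the zero form, the
  coordinate forms, the $\lambda_j$, the left sides of the system, and
  all forms that are loaded or occur in a decision list of the run. Add
  their partial sums $a_1\xi_1+\dots+a_i\xi_i$. Introduce a variable
  $x_\ell$ for each collected form $\ell$.

  Let $E$ contain the equation $x_0=0$, the equations
  $x_{\ell+a_i\xi_i}=x_\ell+a_ix_{\xi_i}$ that link consecutive partial
  sums, and $x_\ell=a$ for each equation $\ell=a$ of the system. Let $L$
  list the variables $x_{\lambda_j}$. Let $R$ encode the run. A
  $\#$-cell of an output step that holds $\lambda_j$ receives
  $x_{\lambda_j}$ at its data place, and unused data places receive
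  $x_0$. Put $t=\op{top}(E,L,R)$.

  Consider an assignment of data without $\op{bad}$. Each of the
  coordinates $P,X,Z$ then has the form $x_\ell=\ell(\xi)$ for some
  $\xi\in\F^n$, and for $Z$ this point solves the system. There is no
  $\op{flaw}$. For (F1) and (F3) this is clear. In (F2), tags of one
  colour have disjoint supports and never change, so the two cells have
  the same position, and the window condition holds because $R$ encodes
  a run. Therefore $t$ is accepting only if there is no $\op{miss}$, in
  which case $Z$ gives a solution with all $\lambda_j$ non-zero.
  Conversely, every such solution gives an assignment of normal data
  without $\op{bad}$ or $\op{miss}$. By Lemma~\ref{lem:accept} we may
  output the pair $\op{acc}(t),t$.

  \medskip\noindent\emph{From $\cneq(\A)$ to $\avoid(H)$.}
  The problem $\avoid(H)$ has positive and negative instances. So, by
  Lemma~\ref{lem:accept}, it suffices to solve a given instance $t$ of
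  $\accept$ or to produce an equivalent instance of $\avoid(H)$. If $t$
  is a variable or a constant, this is trivial. By $(*)$ we may assume
  that $t=\op{top}(E,L,R)$ is well-sorted, that its constants fit their
  places, and that each variable can be made to fit all its places. We
  consider only fitting assignments. Replace each constant at a tree
  place by a closed term of that sort with the same set of states.

  We first decide whether some assignment gives $\op{flaw}$ without
  $\op{bad}$. By Lemma~\ref{lem:dnf} we can treat the monomials for
  $\op{flaw}$ one at a time. On the first components of the variables, a
  monomial prescribes some coordinates, and the absence of $\op{bad}$
  imposes the linear equations of $E$. On the other components there
  are only conditions on single variables. These come from the monomial,
  from fitting, and from the absence of $\op{bad}$ when $E$ ends in a
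  variable. Gaussian elimination therefore decides the question. If the
  answer is yes, $t$ is a positive instance.

  Suppose that it is no. Then $t$ is positive exactly when some
  assignment avoids both $\op{bad}$ and $\op{miss}$. Replace the
  variables at tree places by fixed closed terms that contain no
  equations, no items, and only normal data. This does not affect the
  existence of such an assignment. It amounts to fixing the second and
  third components of these variables, so $\op{flaw}$ without $\op{bad}$
  is still impossible. If some constant datum is not normal, $t$ is
  negative. Assume that all are normal.

  The equations of $E$ for the coordinate $Z$ define an affine space $W$
  of assignments of elements of $\F$ to the variables. If $W$ is empty,
  $t$ is negative. Otherwise the equations for $P$ and for $X$ both
  define the vector space $V$ parallel to $W$, since constants have
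  $P=X=0$. In particular $|V|=|W|$. Taking $P=X=0$ and $Y=[Z=0]$ we see
  that
  \begin{equation}\label{eq:positive}
    t\text{ is positive}\iff
    \text{all items of $L$ are non-zero at some common }Z\in W .
  \end{equation}

  Let $\Omega$ be the disjoint union of $V$ and $W$. Every variable or
  constant at a data place defines a value on $\Omega$ that is linear on
  $V$ and affine on $W$. These values are the inputs. Every test also
  defines a value. There is no $\op{flaw}$ for any $P,X\in V$, any
  $Z\in W$, and any choice of $Y$ on the variables.

  We claim that the tree obtained by unfolding $R$ is a weak run. By
  (F1), its root is initial, with a start value that vanishes on
  $V\setminus\{0\}$. Let $\kappa$ be a live node, already known to be a
  configuration, and let $\kappa'$ be a child. By (F2) the start
  condition holds on $\Omega$, so the first cells have the same colour
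  and tag. Suppose that the $i$-th cells have the same colour and tag.
  As $\kappa$ is live, this tag is non-zero at some $P\in V$. Fix this
  $P$, and let $X$ and $Z$ vary. By (F2), the window condition at $i$
  holds on all of $\Omega$. In particular the next cells have the same
  colour and tag, if $\kappa$ has a next cell. Induction on $i$ shows
  that the instruction is applicable and that $\kappa'$ is its result.
  This proves the claim.

  Although the unfolding may be exponentially large, each tape and each
  test is a chain of gates of $t$. A test is non-zero somewhere on $V$
  if and only if one of polynomially many linear systems is solvable. We
  can thus compute in polynomial time which gates occur as live nodes.
  Distinct configurations come from distinct gates, so the number $N$ in
  Proposition~\ref{prop:machine}(b) is at most the number of gates.

  If there is no live output node, then $|W|=|V|\leq\max(N_0,N)$, and we
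  decide \eqref{eq:positive} by enumerating $W$. Otherwise take a live
  output node, and read off the word $w$ and the registers
  $\xi_1,\dots,\xi_n$. These registers are inputs, so they define an
  affine map $\xi\colon W\to\F^n$. We compute it by evaluating the tests
  on an affine basis of $W$, and we compute a linear system for its
  image. Given $Z\in W$, choose $Y=[Z=0]$ on the variables; the constants
  satisfy this already. By (F3), all items of $L$ are non-zero at $Z$ if
  and only if all output values are. The output values at $Z$ are the
  $\lambda_j(\xi(Z))$. By \eqref{eq:positive}, the word $w$ and the
  system for $\xi(W)$ form an instance of $\avoid(H)$ equivalent to $t$.
\end{proof}

\section{Consequences}\label{sect:cons}

Let $\varphi$ be a Boolean formula in 3-CNF with variables
$\xi_1,\dots,\xi_m$. We associate with it the following linear forms in
$\xi_0,\dots,\xi_m$:
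\begin{compactitem}[-]
\item the form $\xi_0$, and the forms $\xi_i-a\xi_0$ for $i\geq1$ and
  $a\in\{2,3,4\}$;
\item for each clause, the sum of its literals, where $\neg\xi_i$ is
  read as $\xi_0-\xi_i$.
\end{compactitem}
A sum of at most three bits is zero in $\F$ only if all the bits are
zero. So the vectors at which none of these forms vanishes are exactly
the non-zero multiples of the vectors $(1,\alpha)$, where
$\alpha\in\{0,1\}^m$ satisfies $\varphi$. For a Boolean circuit, we use
the usual formula with one variable for each input and each gate. Its
satisfying assignments correspond bijectively to the accepted inputs.

\begin{proof}[Proof of Theorem~\ref{thm:few}]
  If no word has a solution, take the one-element algebra. Otherwise pad
  the solutions for $w$ injectively to a common length, and let $H(w)$
  be the list of forms for a polynomial-time constructible circuit that
  recognises them. This family is non-trivial.

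  From the list of solutions we can compute all the polynomially many
  vectors that avoid $H(w)$, and test them against a given system.
  Conversely, the system $\xi_0=1,\ \xi_1=u_1,\dots,\xi_i=u_i$ on the
  input variables asks whether $u_1\dots u_i$ is a prefix of a solution.
  There are polynomially many such prefixes, so all solutions can be
  found with polynomially many queries. Now apply
  Theorem~\ref{thm:main}.

  For factoring, the unique solution for an integer is the sorted list
  of its prime factors. It can be verified in polynomial
  time~\cite{AKS}.
\end{proof}

Theorem~\ref{thm:main} also applies when there are many solutions. Let
$\beta_j\mathrm{P}$ be the class of languages accepted in polynomial
time with $O(\log^j n)$ nondeterministic bits~\cite{KF}.

\begin{corollary}
  For every $j\geq2$ there is a finite algebra $\A$ such that
  $\tneq(\A)$ and $\cneq(\A)$ are $\leq_m$-complete for
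  $\beta_j\mathrm{P}$.
\end{corollary}
\begin{proof}
  If $w$ encodes a possibly padded Boolean circuit with at most
  $\log^j|w|$ inputs, let $H(w)$ be the associated list of forms.
  Otherwise let $H(w)$ consist of the zero form. Guessing the inputs and
  a scalar shows $\avoid(H)\in\beta_j\mathrm{P}$. Hardness follows by
  translating a machine into a padded circuit and using the empty
  system.
\end{proof}

We now return to existential positive logic. For a finite algebra $\A$,
let $\Gamma_\A$ be the direct power $\A^{\N}$, with its operations and
the relation $\neq$.

\begin{proposition}\label{prop:power}
  The structure $\Gamma_\A$ is locally refutable, and $\ep(\Gamma_\A)$
  is polynomial-time Turing equivalent to $\tneq(\A)$.
\end{proposition}
\begin{proof}
  An atom $t\neq t'$ is satisfiable in $\Gamma_\A$ if and only if it is
  satisfiable in $\A$. Finitely many satisfiable atoms can be satisfied
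  simultaneously, by devoting one coordinate to each. So a sentence is
  true exactly when we obtain a true Boolean expression by deleting its
  quantifiers and replacing each atom by its satisfiability. This gives
  one reduction. The other uses sentences with a single atom.
\end{proof}

Every problem represented above is therefore Turing equivalent to
$\ep(\Gamma)$ for a locally refutable structure $\Gamma$ of this form.
Our last result limits what can be represented. Its argument follows
the idea of Bellare and Goldwasser~\cite{BGo}.

\begin{proposition}\label{prop:limit}
  Let $L\subseteq\{0^{2^i}:i\in\N\}$. If $\A$ is a finite algebra and
  $\tneq(\A)\leq_T L$, then $\tneq(\A)$ is in~$\mathrm{P}$.
\end{proposition}
\begin{proof}
  If $t\neq t'$ is satisfiable and has more than $|\A|$ variables, then
  it remains satisfiable after identifying some two of them. Hence an
  oracle for $L$ allows us to find a satisfying assignment in polynomial
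  time. On inputs of length $n$, only $O(\log n)$ words of the form
  $0^{2^i}$ are short enough to be queried. Run the procedure, with its
  time bound, for each of the polynomially many possible tables of
  answers, and check the assignments found.
\end{proof}

If $\mathrm{NTIME}(2^{O(2^n)})\neq\mathrm{DTIME}(2^{O(2^n)})$, then
padding gives such a language $L$ in $\mathrm{NP}\setminus\mathrm{P}$.
Under this assumption, not every problem in NP is Turing equivalent to
an identity checking problem.

\section{Conclusion}

We have represented all non-trivial problems $\avoid(H)$, and with them
all NP search problems with few solutions, by identity checking in
finite algebras. The representation is the same for terms and circuits,
and it carries over to locally refutable structures with function
symbols. We have not characterised all the Turing degrees that occur.
For instance, we do not know whether graph isomorphism is equivalent to
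an identity checking problem. Our algebras have large signatures, and we
do not know whether Theorem~\ref{thm:few} holds for semigroups, or with
the solvability of a single equation in place of identity checking.

\begin{thebibliography}{99}

\bibitem{AKS}
  M.~Agrawal, N.~Kayal and N.~Saxena. PRIMES is in P.
  \emph{Annals of Mathematics}, 160(2), 781--793, 2004.

\bibitem{AVG}
  J.~Almeida, M.~V.~Volkov and S.~V.~Goldberg. Complexity of the
  identity checking problem for finite semigroups.
  \emph{Journal of Mathematical Sciences}, 158(5), 605--614, 2009.

\bibitem{BGo}
  M.~Bellare and S.~Goldwasser. The complexity of decision versus
  search. \emph{SIAM Journal on Computing}, 23(1), 97--119, 1994.

\bibitem{BG}
  M.~Bodirsky and M.~Grohe. Non-dichotomies in constraint satisfaction
  complexity. \emph{Proceedings ICALP 2008}, Part~II, 184--196, 2008.

\bibitem{BHR}
  M.~Bodirsky, M.~Hermann and F.~Richoux. Complexity of existential
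  positive first-order logic. arXiv:1011.4757, 2010.

\bibitem{Bulatov}
  A.~A.~Bulatov. A dichotomy theorem for nonuniform CSPs.
  \emph{Proceedings FOCS 2017}, 319--330, 2017.

\bibitem{BL}
  S.~Burris and J.~Lawrence. The equivalence problem for finite rings.
  \emph{Journal of Symbolic Computation}, 15(1), 67--71, 1993.

\bibitem{DJK}
  L.~Daviaud, M.~Johnson and M.~Kambites. Identities in upper triangular
  tropical matrix semigroups and the bicyclic monoid.
  \emph{Journal of Algebra}, 501, 503--525, 2018.

\bibitem{GR}
  A.~Gabizon and R.~Raz. Deterministic extractors for affine sources
  over large fields. \emph{Combinatorica}, 28(4), 415--440, 2008.

\bibitem{HLMS}
  G.~Horv\'ath, J.~Lawrence, L.~M\'erai and Cs.~Szab\'o. The complexity
  of the equivalence problem for nonsolvable groups.
  \emph{Bulletin of the London Mathematical Society}, 39(3), 433--438,
  2007.

\bibitem{IKK}
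  P.~M.~Idziak, P.~Kawa{\l}ek and J.~Krzaczkowski. Intermediate problems
  in modular circuits satisfiability. \emph{Proceedings LICS 2020}.
  arXiv:2002.08626.

\bibitem{IK}
  P.~M.~Idziak and J.~Krzaczkowski. Satisfiability in multi-valued
  circuits. \emph{Proceedings LICS 2018}. arXiv:1710.08163.

\bibitem{KF}
  C.~M.~R.~Kintala and P.~C.~Fischer. Refining nondeterminism in
  relativized polynomial-time bounded computations.
  \emph{SIAM Journal on Computing}, 9(1), 46--53, 1980.

\bibitem{Shor}
  P.~W.~Shor. Polynomial-time algorithms for prime factorization and
  discrete logarithms on a quantum computer.
  \emph{SIAM Journal on Computing}, 26(5), 1484--1509, 1997.

\bibitem{Stockmeyer}
  L.~J.~Stockmeyer. \emph{The Complexity of Decision Problems in
  Automata Theory and Logic}. PhD thesis, MIT, 1974.

\bibitem{Zhuk}
  D.~Zhuk. A proof of the CSP dichotomy conjecture.
  \emph{Journal of the ACM}, 67(5), Article~30, 2020.

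\end{thebibliography}
\end{document}
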